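# On the Error Exponent of Approximate Sufficient Statistics with a Finite Description of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ i.i.d. Gaussian signals of length $T\ge M$ is observed in white Gaussian noise, and the observation is reduced to $N$ approximate sufficient statistics, with $T$ and $N$ proportional to $M$. Pan, Li, Tan and Eldar derived two error exponents for these statistics: a smaller one for a correlation detector and a larger one for maximum likelihood (ML) detection. We show that the gap is the value of knowing the Gram matrix of the signals, and we determine how much of this knowledge is needed. We allow an arbitrary detector that receives an arbitrary $B$-bit description of the signals. For sensing matrices with asymptotically optimal column separation, including group Hadamard matrices, the optimal exponent is a staircase. It equals the correlation exponent for $B=o(M)$, an explicit second value for $M\ll B\ll M^2$, and the ML exponent for $B\gg M^2$. No sensing matrix fixed in advance does better in any of these regimes. The last two levels coincide exactly when the SNR reaches an explicit threshold, which is finite if $\lim T/M>1$. Below the threshold, order $M^2$ bits are necessary for the ML exponent. As the SNR tends to zero, the number needed is $N^2\big(\frac14\log_2\frac1{\mathrm{SNR}}+O(1)\big)$.

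## I. Introduction

A receiver must decide which of $M$ known signals is present in white Gaussian noise. When $M$ is large, one may replace the bank of $M$ matched filters by $N\le M$ filters. Pan, Li, Tan and Eldar [1], building on [2], do this by applying a sensing matrix $A$ to the outputs of the filters biorthogonal to the signals. The mean of the resulting statistic is a column of $A$, whatever the signals are. The signals enter only through the noise covariance, which is a function of their Gram matrix $G$.

Let $T/M\to\beta$ and $N/M\to\alpha$, and write $\gamma$ for the SNR. For Gaussian signals and group Hadamard sensing matrices, [1] obtains the exponents

$$E_{\rm mRDD}=\frac{\beta-1}{2}\log\Big(1+\frac{\alpha\gamma}{2}\Big),\qquad E_{\rm ML}=\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\gamma}{2}\Big).\tag{1}$$

The first belongs to the modified Reduced Dimensionality Detector (mRDD), which correlates the statistic with the columns of $A$ and uses nothing about the signals. The second is obtained by whitening the noise, which uses $N(N+1)/2$ real numbers that depend on the signals.

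How far can the mRDD be improved without paying this price? The question arises when the filter outputs are forwarded to a separate processor, or when the detector has limited memory or time. We answer it by counting the bits that the detector is given about the signals. The answer involves a third exponent,

$$E_{\rm c}=\frac{(\beta-1)\alpha\gamma}{4},\tag{2}$$

which is a ceiling for every detector with a subquadratic description.

### A. Related Works

The closest work is [1]. It analyzes two specific detectors, and its converses concern those detectors and one family of sensing matrices. The role of the full noise covariance in keeping a zero-forcing output lossless has recently been emphasized for MIMO receivers by Studer [3]. The loss caused by an imperfectly known covariance is classical when the covariance is estimated from training samples [4]. In our problem the description is designed freely, so the converses must cover all encoders and all nonlinear detectors.

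Rate-limited descriptions of a channel state were studied by Heegard and El Gamal [5]. In the helper problems of Bross, Lapidoth and Marti [6] and of Khina and Merhav [7], the helper sees the noise itself. Our encoder sees only its covariance. Andoni *et al.* [8] show that sketching a positive semidefinite form is much cheaper for one query than for all queries at once. This resembles our two scales, but their bounds concern estimating the form, which a detector is not required to do. We know of no earlier determination of the exponents considered here.

Several ideas in the proofs come from elsewhere. The distinction between typical and ensemble-average exponents is that of Barg and Forney [9]. Using concentration of measure to bound the value of a short message follows the blowing-up method [10]. Lemma 7 is an energy-increment argument in the style of Frieze and Kannan [11]. Lemma 8 uses the Neyman–Pearson argument behind randomized smoothing [12].

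### B. Summary of Main Contributions

Our achievability results assume that the sensing matrices are *balanced* (Definition 1). The converses do not.

- First, we find the optimal exponent with $B$ bits. It is $E_{\rm mRDD}$ for $B=o(M)$, it is $\min\{E_{\rm c},E_{\rm ML}\}$ for $M\ll B\ll M^2$, and it is $E_{\rm ML}$ for $B\gg M^2$. For $\beta>1$, the middle level is approached by bounded-rank corrections of the mRDD.
- Second, we prove a strong converse at $E_{\rm c}$ for $B=o(M^2)$. It holds for typical signal sets, even if the description also selects the sensing matrix.
- Third, we determine exactly when $E_{\rm ML}$ requires order $N^2$ bits. We find the number of bits, normalized by $N^2$, to within an additive constant at low SNR.

### C. Paper Outline

Section II describes the model, and Section III states the results. Section IV gives examples and a consequence for computational cost. The proofs are in Section V, with routine estimates deferred to the appendices. Section VI lists what remains open.

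## II. Approximate Sufficient Statistics and Side Information

### A. Signals and Sensing Matrices

Let $N\le M\le T$, with $N/M\to\alpha\in(0,1]$ and $T/M\to\beta\in[1,\infty)$ as $M\to\infty$. Put

$$n=T-M+N,\qquad k=T-M+1,\qquad \nu=\lim n/M=\beta-1+\alpha.$$

The matrix $S=[s_1,\dots,s_M]\in\mathbb R^{T\times M}$ has i.i.d. $\mathcal N(0,\mathcal E^2)$ entries, and $G=S^\top S$. The hypothesis $i$ is uniform and independent of $S$. The observation is $y=s_i+z$, with independent noise $z\sim\mathcal N(0,\sigma^2I)$. The SNR $\gamma=\mathcal E^2/\sigma^2$ is fixed. Logarithms are natural unless marked otherwise.

For a sensing matrix $A=[a_1,\dots,a_M]\in\mathbb R^{N\times M}$, the approximate sufficient statistic of [1] is $u=AG^{-1}S^\top y$. We assume $AA^\top=I$. This loses nothing: invertible row operations on $A$ do not change the information in $u$, and completing a rank-deficient $A$ can only add information. Given $S$ and $i$,

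$$u=a_i+\eta,\qquad \eta\sim\mathcal N\big(0,(\gamma W)^{-1}\big),\qquad W=\mathcal E^{-2}(AG^{-1}A^\top)^{-1}.\tag{3}$$

Write $\mathrm W_p(q)$ for the Wishart law of $Y^\top Y$, where $Y$ is a $q\times p$ standard Gaussian matrix. For every deterministic $A$ we have $W\sim\mathrm W_N(n)$; see (F1) in Section V-A.

A *difference* is a vector $d=a_j-a_i$ with $i\ne j$. Always $\|a_i\|\le1$ and $\|d\|^2\le2$. Averaging over ordered pairs gives

$$\operatorname{avg}\,dd^\top=\frac{2}{M-1}(I-bb^\top),\qquad b=\frac{A\mathbf 1}{\sqrt M},\quad\|b\|\le1.\tag{4}$$

In particular, $\operatorname{avg}\|d\|^2\le 2N/(M-1)\to2\alpha$.

**Definition 1.** A sequence of sensing matrices is *balanced* if $\min_{i\neq j}\|a_j-a_i\|^2\to2\alpha$.

The group Hadamard matrices of [1], [13], rescaled so that $AA^\top=I$, are balanced because their coherence vanishes. Balanced sequences exist for every $\alpha$. Indeed, for a Haar-distributed $A$, each $\|d\|^2$ has the law of $2\sum_{t\le N}g_t^2/\sum_{t\le M}g_t^2$ with i.i.d. standard Gaussian $g_t$, so chi-squared concentration and a union bound apply.

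### B. Blind and Informed Detectors

The ML detector is defined in [1, eqs. (7)–(8)] through the likelihood of $u$ with $G$ integrated out. We call this the *blind* ML detector. The *informed* ML detector minimizes $(u-a_i)^\top W(u-a_i)$.

**Proposition 1.** *The marginal density of $\eta$ is*

$$p(\eta)\propto(1+\gamma\|\eta\|^2)^{-(n+1)/2}.\tag{5}$$

*Given $\eta$, the matrix $W$ is distributed as $\sum_{t=1}^{n+1}v_tv_t^\top$, with i.i.d. $v_t\sim\mathcal N(0,J_\eta^{-1})$ and $J_\eta=I+\gamma\eta\eta^\top$. The blind ML detector minimizes $\|u-a_i\|$. If the columns of $A$ have equal norms, it is the mRDD, $\arg\max_i a_i^\top u$.*

*Proof.* The joint density of $(W,\eta)$ is proportional to $(\det W)^{(n-N)/2}e^{-\operatorname{tr}(J_\eta W)/2}$. As a function of $W$, this is a Wishart density with $n+1$ degrees of freedom and scale $J_\eta^{-1}$. Its integral is proportional to $(\det J_\eta)^{-(n+1)/2}$, which is (5). The remaining claims hold because (5) decreases in $\|\eta\|$. ∎

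Thus the two detectors of [1], as literally defined there, are the same. The proof of [1, Thm. 2] whitens $u$ using $G$, and that theorem should be read as a statement about the informed detector. The gap in (1) is therefore due to side information.

### C. Problem Statement

A *$B$-bit scheme* consists of a measurable encoder $S\mapsto m$ with at most $2^B$ values and, for each $m$, a measurable detector $\phi_m:\mathbb R^N\to\{1,\dots,M\}$. The encoder sees neither the hypothesis nor the noise. The filter bank that produces $u$ is that of [1] and is not charged to the bit budget.

Let $P(\mathrm{err}\mid S)$ be the error probability given $S$. Let $P^*(A,B)$ be the infimum of $\mathbb E\,P(\mathrm{err}\mid S)$ over all $B$-bit schemes. We study its exponential decay when $B$ grows with $M$.

## III. Main Results

### A. The Optimal Exponent

**Definition 2.** Given deterministic sensing matrices $A_M$ and budgets $B=B_M$, the *$B$-bit error exponent* is

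$$E(B)=\liminf_{M\to\infty}-\frac1M\log P^*(A_M,B_M).$$

**Theorem 2.** *For every balanced sequence of sensing matrices,*

$$E(B)=\begin{cases}E_{\rm mRDD}, & B=o(M),\\ \min\{E_{\rm c},E_{\rm ML}\}, & B/M\to\infty\text{ and }B=o(M^2),\\ E_{\rm ML}, & B/M^2\to\infty.\end{cases}\tag{6}$$

*For every deterministic sequence of sensing matrices, the right side is an upper bound on $E(B)$. Moreover, $E(B)\le E_{\rm ML}$ for all budgets.*

For $\beta>1$, the second level is strictly above the first. For $\beta=1$, both are zero, so no positive exponent is possible with $o(M^2)$ bits.

### B. Converse Bounds

The first two upper bounds in (6) follow from stronger statements.

**Theorem 3.**

*(a) Let $\beta>1$. There are $c,C>0$, depending only on $\alpha,\beta,\gamma$, such that for all large $M$, every $A$ and all $0\le B\le cM$,*

$$P^*(A,B)\ge M^{-2}e^{-C(B+1)}\Big(1+\frac{\gamma N}{2(M-1)}\Big)^{-(k+1)/2}.$$

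*(b) Let $\beta\ge1$ and $B=o(M^2)$. Consider any sequence of $B$-bit schemes, where the message $m$ may select the sensing matrix as well as the detector. For every $E>E_{\rm c}$,*

$$\mathbb P\big(P(\mathrm{err}\mid S)\le e^{-EM}\big)\to0.$$

By part (a), up to a polynomial factor, each bit in this range buys at most a constant factor in the error probability. By part (b), the ceiling cannot be avoided by absorbing the whitening into $A$.

### C. The Description Rate of the ML Exponent

**Definition 3.** The *ML description rate* is $R^*=\inf\{R>0:E(RN^2)=E_{\rm ML}\}$.

**Theorem 4.** *For every balanced sequence of sensing matrices, the following hold.*

*(a) $R^*$ is finite. It is zero if and only if $E_{\rm c}\ge E_{\rm ML}$, that is,*

$$\frac{\log(1+\alpha\gamma/2)}{\alpha\gamma/2}\le\frac{\beta-1}{\beta-1+\alpha}.\tag{7}$$

*(b) There is $C=C(\alpha,\beta)$ such that for all $0<\gamma<1$,*

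$$\Big|R^*-\frac14\log_2\frac1\gamma\Big|\le C.$$

## IV. Examples and Discussions

The left side of (7) decreases from $1$ to $0$ as $\gamma$ grows. For $\beta>1$, condition (7) therefore holds exactly when $\gamma$ is at least a finite threshold. For $\beta=1$ it never holds. With $\beta=2$ and $\alpha=1/3$, the threshold is $\gamma\approx4.40$, and (6) gives the following exponents.

| SNR | $B\ll M$ | $M\ll B\ll M^2$ | $B\gg M^2$ |
|---|---|---|---|
| 1 | 0.077 | 0.083 | 0.103 |
| 3 | 0.203 | 0.250 | 0.270 |
| 12 | 0.549 | 0.732 | 0.732 |

The two steps have different causes. The pairwise error probability of the mRDD has the law of $Q\big(\frac12\|d\|\sqrt{\gamma\chi_k^2}\big)$, where $Q$ is the standard Gaussian tail. Its mean gives $E_{\rm mRDD}$, while its typical value gives $E_{\rm c}$. The mean is dominated by rare signal sets that misbehave in a few directions, and each direction takes order $M$ bits to describe. To pass $E_{\rm c}$, a detector must improve on typical signal sets, and this requires information about the bulk of $W$.

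Counting bits also bounds computation. By a *program* we mean a straight-line program with input $u$, real registers, and integer constants of $O(\log M)$ bits. Its operations are $+,-,\times,\div,\sqrt{\ }$ and selection according to a comparison. The program may be chosen from $S$ at unlimited offline cost.

**Corollary 5.**

*(a) Let $\beta>1$ and let $M$ run over powers of two. Suppose the sensing matrices are balanced and consist of rows of the normalized Walsh–Hadamard matrix, as group Hadamard matrices do. Then every exponent below $\min\{E_{\rm c},E_{\rm ML}\}$ is achieved by programs of length $O(M\log M)$.*

*(b) For any deterministic sensing matrices, no exponent above $\min\{E_{\rm c},E_{\rm ML}\}$ is achieved by programs of length $o(M^2/\log M)$.*

The proof is in Appendix C. In [1], the ML exponent is described as computationally more demanding than that of the mRDD. Corollary 5 proves this below the SNR threshold. Above the threshold, under the assumptions of (a), the ML exponent can be approached at the cost of boundedly many fast Hadamard transforms.

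## V. Proof of Main Results

For achievability, we show that the atypical behavior of $W$ is confined to a subspace of bounded dimension, and we describe $W$ accurately on that subspace. For the converses at scale $M^2$, we show that a detector serving many matrices forces certain ellipsoids to be disjoint. We then exhibit a point where two of them meet.

### A. Preliminaries

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\|x\|_W^2=x^\top Wx$. Unnumbered constants $C$ may change from line to line. We use three standard facts.

**(F1)** [14, Ch. 8]. Let $X\sim\mathrm W_p(q)$ with $q\ge p$, and let $O$ be a fixed $p\times r$ matrix with orthonormal columns. Then $O^\top XO\sim\mathrm W_r(q)$ and $(O^\top X^{-1}O)^{-1}\sim\mathrm W_r(q-p+r)$. Also, $\det X$ is distributed as a product of independent $\chi^2_j$ variables, $q-p<j\le q$.

**(F2)** [15, Thm. II.13]. With probability at least $1-2e^{-t^2/2}$, all singular values of a $q\times p$ standard Gaussian matrix, $q\ge p$, lie within $\sqrt p+t$ of $\sqrt q$.

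**(F3)** [16, Chs. 1–2]. If a set has standard Gaussian measure at least $e^{-h}$, the points at distance at least $r$ from it have measure at most $e^{h-r^2/4}$. If a subset of the unit sphere of $\mathbb R^p$ has normalized measure at least $e^{-h}$, its $C\sqrt{(h+1)/p}$-neighborhood has measure at least $3/4$, with $C$ absolute.

Put $\Lambda=\beta\max\{1,\gamma\}$, so that $\Lambda>E_{\rm ML}$. The next lemma is proved in Appendix A.

**Lemma 6.** *There is $C_1=C_1(\alpha,\beta,\Lambda)$ such that, for large $M$, the following hold with probability at least $1-e^{-\Lambda M}$:*

$$\|W\|\le C_1M,\qquad \det(W/M)\ge e^{-C_1M},\qquad\text{and, if }\beta>1,\quad\|W^{-1}\|\le C_1/M.$$

We call a positive definite matrix with these properties *regular*. Let $\mathcal U_K$ be the family of subspaces spanned by at most $K$ differences, so $|\mathcal U_K|\le M^{2K}$. Fix an orthonormal basis matrix $O$ for each $U\in\mathcal U_K$. Write $d=d_U+d_\perp$ for the orthogonal decomposition of $d$ along $U$.

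**Lemma 7.** *For every $\epsilon>0$ there is $K$ such that the following holds for large $M$, with probability at least $1-2e^{-\Lambda M}$. The matrix $W$ is regular, and some $U\in\mathcal U_K$ satisfies, for every difference $d$,*

$$\|d\|_W^2\ge\|d_U\|_W^2+\|d_\perp\|_W^2-\epsilon M,\qquad \|d_\perp\|_W^2\ge n\|d_\perp\|^2-\epsilon M,\tag{8}$$

*and, if $\beta>1$,*

$$k^2d_\perp^\top W^{-1}d_\perp\le k\|d_\perp\|^2+\epsilon M.\tag{9}$$

*Proof.* We first show that for $H\sim\mathrm W_r(q)$,

$$\mathbb P(\|H/q-I\|_F\ge t)\le5^{r^2}e^{-q(t-1)/8}.\tag{10}$$

If $\Theta$ is symmetric with $\|\Theta\|_F=1$ and eigenvalues $\theta_s$, then

$$\mathbb E\,e^{\langle\Theta,H-qI\rangle/4}=\prod_s\big[(1-\theta_s/2)^{-1/2}e^{-\theta_s/4}\big]^q\le e^{q/8}.$$

On the event in (10), some $\Theta$ in a fixed $1/2$-net of the unit Frobenius sphere satisfies $\langle\Theta,H-qI\rangle\ge tq/2$. The net has at most $5^{r^2}$ points, so Markov's inequality gives (10).

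Now define

$$\Phi(U)=\|O^\top WO/n-I\|_F^2+\|kO^\top W^{-1}O-I\|_F^2,$$

omitting the second term if $\beta=1$. For $U$ of dimension $r\le K$, (F1) gives $O^\top WO\sim\mathrm W_r(n)$ and $H:=(O^\top W^{-1}O)^{-1}\sim\mathrm W_r(k+r-1)$. If $\beta>1$ and $W$ is regular, then

$$\|kH^{-1}-I\|_F\le k\|W^{-1}\|\,\|H/k-I\|_F\le2\beta C_1\|H/k-I\|_F.$$

For fixed $K$, the factor $5^{K^2}M^{2K}$ is $e^{o(M)}$. Hence (10), Lemma 6 and a union bound give a constant $t_0$, *independent of $K$*, with the following property. For each $K$ and all large $M$, with probability at least $1-2e^{-\Lambda M}$, the matrix $W$ is regular and $\Phi\le t_0$ on $\mathcal U_K$.

Set $\epsilon'=\epsilon/(4\beta)$ and $K=\lfloor t_0/\epsilon'^2\rfloor+1$. Starting from $U=\{0\}$, adjoin a difference whenever this raises $\Phi$ by more than $\epsilon'^2$. The process stops in fewer than $K$ steps.

Take the final $U$ and a difference $d\notin U$, and put $x=d_\perp/\|d_\perp\|$. Adjoining $d$ would raise $\Phi$ by at least

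$$2\|O^\top Wx\|^2/n^2+(x^\top Wx/n-1)^2+(kx^\top W^{-1}x-1)^2,$$

without the last term if $\beta=1$. Each term is therefore at most $\epsilon'^2$. Since $\|d\|^2\le2$ and $k\le n\le2\beta M$, this gives (8) and (9). For $d\in U$ they are trivial. ∎

For the converses, set $C_0=5\beta$. Call a positive definite matrix *tame* if its norm is at most $C_0M$ and the trace of its inverse is at most $M^4$.

The matrix $G/\mathcal E^2$ is tame with probability tending to one. The norm bound is (F2). Each diagonal entry of the inverse has the law of $1/\chi_k^2$, and so exceeds $M^3$ with probability at most $M^{-3/2}$. When $G/\mathcal E^2$ is tame, $W$ is tame for every $A$ simultaneously, because $W^{-1}$ is a compression of $\mathcal E^2G^{-1}$.

Let $\mu$ denote the law $\mathrm W_N(n)$. The following lemma turns an arbitrary detector into a geometric constraint.

**Lemma 8.** *Fix $0<E'<E$ and let $M$ be large. Let $A$ and $\phi$ be any sensing matrix and detector. Let $\mathcal G$ be a measurable set of tame matrices for each of which $\phi$ has error probability at most $e^{-EM}$ in (3). Then some $\mathcal G'\subseteq\mathcal G$ with $\mu(\mathcal G')\ge e^{-M\log^4M}\mu(\mathcal G)$ satisfies*

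$$\max\big\{\|x-a_i\|_{W_1}^2,\ \|x-a_j\|_{W_2}^2\big\}\ge 2E'M/\gamma\tag{11}$$

*for all $W_1,W_2\in\mathcal G'$, all $i\ne j$ and all $\|x\|\le M$.*

*Proof.* Fix $E''\in(E',E)$. Let $\mathcal X$ be a $1/M$-net of the ball of radius $M$, with $|\mathcal X|\le(3M^2)^N$. For $W\in\mathcal G$ and $x\in\mathcal X$, call $(x,i)$ *$W$-close* if $\gamma\|x-a_i\|_W^2\le2E''M$.

Under hypothesis $i$, the error probability of $\phi$ is at most $Me^{-EM}$. For a $W$-close pair, the Neyman–Pearson lemma for a Gaussian shift gives

$$\mathbb P\big(\phi(x+\eta)\ne i\mid W\big)\le Q\big(Q^{-1}(Me^{-EM})-\sqrt{2E''M}\big)\le e^{-cM},$$

where $c=(\sqrt E-\sqrt{E''})^2/2$.

Let $\ell=\lceil\log^2M\rceil$. Call a tuple $(\eta_1,\dots,\eta_\ell)$ *$W$-good* if all $\|\eta_t\|\le M^3$ and, for every $W$-close $(x,i)$, more than half of the values $\phi(x+\eta_t)$ equal $i$. An i.i.d. tuple from $\mathcal N(0,(\gamma W)^{-1})$ fails to be $W$-good with probability at most

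$$\frac{\ell}{\gamma M^2}+M(3M^2)^N2^\ell e^{-cM\ell/2}\le\frac12.$$

The density of this tuple is at most $(\gamma C_0M)^{N\ell/2}$. So the $W$-good tuples occupy a fraction at least

$$\tfrac12(\gamma C_0M)^{-N\ell/2}(2M^3)^{-N\ell}\ge e^{-M\log^4M}$$

of the cube $[-M^3,M^3]^{N\ell}$. By Fubini's theorem, a single tuple is $W$-good for all $W$ in a set $\mathcal G'$ of the stated measure.

Suppose that (11) fails. Moving $x$ to its nearest net point $x'$ changes each of the two norms by at most $\sqrt{C_0/M}$. Hence $(x',i)$ is $W_1$-close and $(x',j)$ is $W_2$-close. The values $\phi(x'+\eta_t)$ then have both $i$ and $j$ as a strict majority, which is impossible. ∎

The last lemma is proved in Appendix B.

**Lemma 9.** *For large $M$, the following hold.*

*(a) There is $C_2=C_2(\alpha,\beta,\Lambda)$ such that, for $0<\theta<1$, some list of at most $(C_2/\theta)^{N(N+1)/2}$ matrices contains, for each regular $W$, a matrix $V$ with $(1-\theta)W\preceq V\preceq(1+\theta)W$.*

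*(b) For $\rho>0$, the tame matrices in any Frobenius ball of squared radius $\rho M^3$ have $\mu$-measure at most $e^{CM^2}\rho^{N(N+1)/4}$, with $C=C(\alpha,\beta)$.*

### B. Proof of Theorem 2

*Proof of achievability.* For $B=0$, use the detector that minimizes $\|u-a_i\|$. Given $W$, its pairwise error probability is $Q(\frac12\|d\|\sqrt{\gamma X})$, where $X=\|d\|^2/(d^\top W^{-1}d)\sim\chi_k^2$. The mean of this probability is at most $(1+\gamma\|d\|^2/4)^{-k/2}$. Balance and a union bound give the exponent $E_{\rm mRDD}$.

For the other two levels, define $\theta\in(0,1)$ by

$$1-\theta^2=\frac{\log(1+\alpha\gamma/2)}{\alpha\gamma/2},\qquad\text{so that}\qquad(1-\theta^2)\frac{\nu\alpha\gamma}{4}=E_{\rm ML}.\tag{12}$$

We use one construction with two choices of a coarse approximation $V$ to $W$.

- *Scheme I*, for $\beta>1$. Take $V=kI$, which costs no bits, and put $\kappa=k$. (For $\beta=1$, the middle level is zero and needs no scheme.)
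- *Scheme II*, for $\beta\ge1$. Take $V$ from Lemma 9(a), send its index, and put $\kappa=(1-\theta^2)n$.

In both schemes, regular $W$ satisfy $C_3^{-1}W\preceq V\preceq C_3W$ for a constant $C_3$.

**The description.** Fix $\epsilon\in(0,1)$. If the event of Lemma 7 fails, send any message; this adds at most $2e^{-\Lambda M}$ to the error probability. Otherwise send $U$, using $O(\log M)$ bits.

The matrix $Z=V^{-1/2}WO$ has at most $K$ columns, each of norm at most $\sqrt{C_1C_3M}$. Send a point $\hat Z$ of a fixed net with $\|\hat Z-Z\|_F\le\epsilon\sqrt{M/C_3}$. By the volume bound for nets, this takes $O_\epsilon(M)$ bits. The detector forms

$$L=V^{1/2}\hat ZO^\top+V(I-OO^\top).$$

For every difference $d$,

$$Ld-Wd=(V-W)d_\perp+\xi,\qquad\|W^{-1/2}\xi\|\le\epsilon\sqrt{2M}.\tag{13}$$

**The detector.** With $d=a_j-a_i$, say that $i$ *beats* $j$ if

$$(Ld)^\top\big(u-\tfrac12(a_i+a_j)\big)<0.\tag{14}$$

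The left side changes sign when $i$ and $j$ are exchanged. The detector scans the hypotheses once, replacing its current candidate whenever the next hypothesis beats it. A hypothesis that beats all others is always the output.

**The error probability.** Put $w=Ld$. If $i$ is true, it fails to beat $j$ only when $w^\top\eta\ge w^\top d/2$. The Chernoff bound with parameter $\gamma/2$ bounds this probability by

$$\exp\Big(-\frac\gamma4w^\top d+\frac\gamma8w^\top W^{-1}w\Big)=\exp\Big(-\frac\gamma8\Big[\|d\|_W^2-\|W^{-1/2}(w-Wd)\|^2\Big]\Big).\tag{15}$$

We have $\|W^{-1/2}(V-W)d_\perp\|\le C_3\sqrt{2C_1M}$. By (8) and (13), the bracket in (15) is therefore at least

$$\|d_U\|_W^2+\Big(\|d_\perp\|_W^2-\|W^{-1/2}(V-W)d_\perp\|^2\Big)-C\epsilon M,$$

with $C$ independent of $\epsilon$. In Scheme I, the term in parentheses equals $2k\|d_\perp\|^2-k^2d_\perp^\top W^{-1}d_\perp$. In Scheme II, it is at least $(1-\theta^2)\|d_\perp\|_W^2$. By (9) and (8) respectively, it is at least $\kappa\|d_\perp\|^2-\epsilon M$ in both schemes.

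The subspace $U$ depends on $W$, so we sum the resulting bound over all of $\mathcal U_K$ before taking expectations. For fixed $U$ and $d$, we have $\|d_U\|_W^2\sim\|d_U\|^2\chi_n^2$. Thus

$$\mathbb E\,P(\mathrm{err}\mid S)\le2e^{-\Lambda M}+M^{2K+1}e^{C\epsilon M}\max_{U,d}\exp\Big(-\frac n2\log\Big(1+\frac{\gamma\|d_U\|^2}4\Big)-\frac{\gamma\kappa\|d_\perp\|^2}8\Big).$$

The function $t\mapsto\frac n2\log(1+\gamma t/4)+\frac{\gamma\kappa}8(\|d\|^2-t)$ is concave, so its minimum on $[0,\|d\|^2]$ is at an endpoint. By balance, the exponent is at least

$$\min\Big\{E_{\rm ML},\ \frac{\alpha\gamma}4\lim\frac\kappa M\Big\}-C\epsilon.$$

If $B/M\to\infty$, Scheme I fits the budget for every $\epsilon$. This gives $E(B)\ge\min\{E_{\rm c},E_{\rm ML}\}$. Likewise, Scheme II and (12) give

$$E(RN^2)\ge E_{\rm ML}\qquad\text{whenever}\qquad R>\tfrac12\log_2(C_2/\theta).\tag{16}$$

This covers the third regime. ∎

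*Proof of the converse.* By (4), some difference has $\|d\|^2\le2N/(M-1)$. Even a detector that knows $S$ has error probability at least $\frac2M\mathbb E\,Q(\frac12\sqrt\gamma\|d\|_W)$. As in [1], we use $Q(x)\ge c_\epsilon e^{-(1+\epsilon)x^2/2}$ to get

$$P^*(A,B)\ge\frac{2c_\epsilon}M\Big(1+\frac{(1+\epsilon)\gamma N}{2(M-1)}\Big)^{-n/2}.$$

Letting $\epsilon\to0$ after $M\to\infty$ gives $E(B)\le E_{\rm ML}$.

For $B=o(M^2)$, Theorem 3(b) gives $E(B)\le E_{\rm c}$. For $B=o(M)$ and $\beta>1$, Theorem 3(a) gives $E(B)\le E_{\rm mRDD}$. For $\beta=1$, we have $E_{\rm mRDD}=E_{\rm c}=0$, so Theorem 3(b) suffices. ∎

### C. Proof of Theorem 3

*Proof of (a).* The message and the noise are conditionally independent given $W$. Let $\pi_m(\eta)$ be the mean of $\mathbb P(m\mid W)$ under the posterior in Proposition 1. Then $p(\eta)\pi_m(\eta)$ is the joint density of noise and message. Both $p$ and $\pi_m$ are even functions.

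We first show that $\pi_m$ cannot fall quickly. For two points $\eta,\eta'$, put $D=J_\eta^{-1/2}(J_{\eta'}-J_\eta)J_\eta^{-1/2}$. Then

$$\|D\|_F\le\gamma(\|\eta\|+\|\eta'\|)\|\eta-\eta'\|.$$

Let $g_\eta$ be the density of $\mathcal N(0,J_\eta^{-1})$. If $\|D\|_F^2\le1/2$, then

$$\int g_\eta^2/g_{\eta'}=\det(I-D^2)^{-1/2}\le e^{\|D\|_F^2}.$$

The Cauchy–Schwarz inequality for the $(n+1)$-fold products now gives

$$\pi_m(\eta')\ge\pi_m(\eta)^2e^{-(n+1)\|D\|_F^2}.\tag{17}$$

Choose a difference with $\|d\|^2\le2N/(M-1)$. If $d=0$, the error probability is at least $1/M$ and we are done. Otherwise put $e=d/\|d\|$. Considering only these two hypotheses and using evenness, any scheme has error probability at least

$$\frac1M\int\sum_m\min\big\{(p\pi_m)(d/2+v),\ (p\pi_m)(d/2-v)\big\}\,dv.\tag{18}$$

By (5), the integral of $p(d/2+x)$ over $x\in e^\perp$ is the Student density

$$p_1=\frac{\sqrt\gamma\,\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2)}\Big(1+\frac{\gamma\|d\|^2}4\Big)^{-(k+1)/2}\ge\frac{\sqrt\gamma}{\pi}\Big(1+\frac{\gamma\|d\|^2}4\Big)^{-(k+1)/2}.\tag{19}$$

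The density $p(d/2+x)/p_1$ on $e^\perp$ is spherically symmetric. It is a multivariate Student density with second moment

$$\frac{1+\gamma\|d\|^2/4}{\gamma}\cdot\frac{N-1}{k-1},$$

which is bounded because $\beta>1$. So at least half of its mass lies in a ball of constant radius $r_0$.

Fix a centered sphere in $e^\perp$ of radius at most $r_0$. At each of its points, some $m$ has $\pi_m(d/2+x)\ge2^{-B}$. Hence one $m$ has this property on a subset $\Omega$ of normalized measure at least $2^{-B}$. By (F3), for at least half of the points $x$ on the sphere, both $x$ and $-x$ lie within $C\sqrt{(B+1)/M}$ of $\Omega$.

Take such an $x$, and let $v=x+te$ with $|t|\le1/M$. If $B\le cM$ with $c$ small, then (17) applies and gives

$$\pi_m(d/2\pm v)\ge e^{-C(B+1)}.$$

Also $p(d/2\pm v)\ge p(d/2+x)/C$, because $p$ is radial and $\|\nabla\log p\|\le(n+1)\sqrt\gamma/2$. Integrating over $t$ and over the spheres, (18) is at least $M^{-2}e^{-C(B+1)}p_1$. Now apply (19). ∎

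*Proof of (b).* Suppose that the probability in question stays bounded away from zero along a subsequence. Intersect the event with the event that $G/\mathcal E^2$ is tame, and select the most likely message on the intersection. This fixes one sensing matrix $A$ and one detector $\phi$.

For this $A$, the matrix $W$ has unconditional law $\mu$. The set $\mathcal G$ of tame matrices on which $\phi$ has error probability at most $e^{-EM}$ therefore satisfies $\mu(\mathcal G)\ge c2^{-B}$. Fix $E'\in(E_{\rm c},E)$. Lemma 8 gives a set $\mathcal G'$ satisfying (11), with $\mu(\mathcal G')=e^{-o(M^2)}$. Taking $x=a_i$ in (11) shows that all differences are nonzero.

**Step 1: a typical matrix is close to $\mathcal G'$.** Let $Y$ be an $n\times N$ standard Gaussian matrix. Apply (F3) to the set $\{Y:Y^\top Y\in\mathcal G'\}$. This gives a map $Y\mapsto Y_1$ into that set and a sequence $r_M=o(M)$ such that

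$$\mathbb P(\|Y_1-Y\|_F\le r_M)\to1.\tag{20}$$

The map can be taken measurable by selecting from a countable dense subset.

**Step 2: a short displacement to the bisecting hyperplane.** Fix $\epsilon>0$. Form $\tilde Y$ by appending $\lceil\epsilon M\rceil$ independent standard Gaussian rows to $Y$, and put $\tilde W=\tilde Y^\top\tilde Y$. By (F2), $\|\tilde W^{-1}\|\le C_\epsilon/M$ with probability tending to one, even when $\beta=1$.

Independently draw a uniform ordered pair $i\ne j$, and define

$$d=a_j-a_i,\qquad X=\frac{\|d\|^2}{d^\top\tilde W^{-1}d},\qquad\delta=\frac X2\tilde W^{-1}d.$$

By (F1), $X\sim\chi^2_{k+\lceil\epsilon M\rceil}$. Moreover,

$$d^\top\delta=\tfrac12\|d\|^2,\qquad\|Y\delta\|^2\le\|\delta\|_{\tilde W}^2=\tfrac14X\|d\|^2.$$

The matrix $Y_1$ does not depend on the pair. Thus (4) gives

$$\operatorname{avg}\|(Y_1-Y)\tilde W^{-1}d\|^2\le\frac2{M-1}\|Y_1-Y\|_F^2\,\|\tilde W^{-1}\|^2.$$

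By (20), the right side is $o(1/M)$ with probability tending to one. Since $X/M\to\beta-1+\epsilon$ in probability, Markov's inequality shows that $\|(Y_1-Y)\delta\|^2/M\to0$ in probability. Consequently the event

$$\mathcal F=\Big\{\|Y_1\delta\|\le\Big(\tfrac12\|d\|\sqrt{\beta-1+2\epsilon}+\epsilon\Big)\sqrt M,\quad\|\delta\|\le M-1\Big\}$$

has probability tending to one.

**Step 3: reflection.** Let $H=I-2dd^\top/\|d\|^2$. The map $(\tilde Y,i,j)\mapsto(\tilde YH,i,j)$ preserves the joint law. It leaves $X$ unchanged and sends $\delta$ to

$$\delta'=-H\delta=d-\delta.$$

By (4) and Markov's inequality, the event $\|d\|^2\le2\alpha+\epsilon$ has probability bounded away from zero. So for large $M$, there is an outcome with $\|d\|^2\le2\alpha+\epsilon$ such that both it and its reflection lie in $\mathcal F$.

Let $W_1,W_2\in\mathcal G'$ be the values of $Y_1^\top Y_1$ at these two outcomes. The point

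$$x=a_i+\delta=a_j-\delta'$$

has norm at most $M$. The event $\mathcal F$ bounds both $\|x-a_i\|_{W_1}$ and $\|x-a_j\|_{W_2}$, so (11) yields

$$\sqrt{2E'/\gamma}\le\tfrac12\sqrt{(2\alpha+\epsilon)(\beta-1+2\epsilon)}+\epsilon.$$

Letting $\epsilon\to0$ gives $E'\le E_{\rm c}$, a contradiction. ∎

### D. Proof of Theorem 4

*Proof of (a).* Finiteness is (16). If $E_{\rm c}\ge E_{\rm ML}$, then $M^{3/2}$ bits suffice by Theorem 2, so $R^*=0$. Conversely, if $R^*=0$, a diagonal argument gives $R_M\to0$ with $E(R_MN^2)=E_{\rm ML}$. Theorem 3(b) then forces $E_{\rm ML}\le E_{\rm c}$. ∎

*Proof of (b).* For $0<t\le1/2$, we have $1-\log(1+t)/t\ge t/2-t^2/3\ge t/3$. Hence $\theta^2\ge\alpha\gamma/6$ in (12). For $\gamma<1$, the constant $C_2$ depends only on $\alpha$ and $\beta$. So (16) gives the upper bound on $R^*$.

For the lower bound, suppose that $E(RN^2)=E_{\rm ML}$. Put

$$E'=(1-\gamma)\,\nu\alpha\gamma/4.$$

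Since $\log(1+t)\ge t-t^2/2$, we have $0<E'<E_{\rm ML}$. Choose $E$ strictly between $E'$ and $E_{\rm ML}$. By Markov's inequality, there are $RN^2$-bit schemes for which $P(\mathrm{err}\mid S)\le e^{-EM}$ with probability tending to one.

For a fixed unit vector $v$, rotation invariance shows that $(v^\top Wv,\|Wv\|^2)$ has the law of $(X,X(X+X'))$, where $X\sim\chi_n^2$ and $X'\sim\chi^2_{N-1}$ are independent. By chi-squared concentration and a union bound, with probability tending to one every difference satisfies

$$\big|\|d\|_W^2-n\|d\|^2\big|\le M^{2/3},\qquad\big|\|Wd\|^2-n(n+N)\|d\|^2\big|\le M^{5/3}.\tag{21}$$

Select the most likely message as in the proof of Theorem 3(b), and apply Lemma 8. We obtain a set $\mathcal G'$ of tame matrices satisfying (11) and (21), with

$$\mu(\mathcal G')\ge2^{-RN^2-o(M^2)}.\tag{22}$$

We show that $\mathcal G'$ has small diameter. Take $W_1,W_2\in\mathcal G'$ and put $D=W_1-W_2$, so that $\|D\|\le C_0M$. For a difference $d=a_j-a_i$, let

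$$h=-\frac{Dd}{4C_0M},\qquad x=\frac{a_i+a_j}2+h.$$

Then $\|x\|\le2$. By (21), $\|W_1d\|^2-\|W_2d\|^2=o(M^2)$. Hence $\langle Dd,W_1d\rangle$ and $-\langle Dd,W_2d\rangle$ both equal $\frac12\|Dd\|^2+o(M^2)$. Also, both $\|h\|_{W_1}^2$ and $\|h\|_{W_2}^2$ are at most $\|Dd\|^2/(16C_0M)$. Expanding the squares in (11) gives

$$\frac{2E'M}\gamma\le\max\big\{\|h+d/2\|_{W_1}^2,\ \|h-d/2\|_{W_2}^2\big\}\le\frac n4\|d\|^2-\frac{\|Dd\|^2}{16C_0M}+o(M),$$

uniformly in $d$, $W_1$ and $W_2$.

Average over the differences using (4). Since $\|Db\|\le C_0M$, we get

$$\frac{\|D\|_F^2}{8C_0M^2}\le\frac{\nu\alpha M}2-\frac{(1-\gamma)\nu\alpha M}2+o(M)=\frac{\gamma\nu\alpha M}2+o(M).$$

Thus $\|D\|_F^2\le5C_0\nu\alpha\gamma M^3$ for large $M$. By Lemma 9(b), $\mu(\mathcal G')\le e^{CM^2}\gamma^{N^2/4}$, with $C=C(\alpha,\beta)$. Comparing this with (22) gives $R\ge\frac14\log_2(1/\gamma)-C(\alpha,\beta)$. ∎

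## VI. Conclusion

We determined the best error exponent obtainable from the approximate sufficient statistics of [1] when the detector receives $B$ bits about the signals, in the regimes $B\ll M$, $M\ll B\ll M^2$ and $B\gg M^2$. The mRDD exponent cannot be improved with a sublinear description. For balanced sensing matrices and $\beta>1$, bounded-rank corrections raise it arbitrarily close to $\min\{E_{\rm c},E_{\rm ML}\}$. Any exponent beyond that level requires a quadratic description.

Two questions remain. First, we have not found the full curves $E(rM)$ and $E(RN^2)$ that join the levels, or the exact value of $R^*$ when it is positive. Second, the converses use the Wishart posterior and reflection invariance. It would be interesting to know whether the ceiling $E_{\rm c}$ persists for non-Gaussian signals, such as binary spreading sequences.

## Appendix A: Proof of Lemma 6

It suffices to bound the probability of each of the three failures by $e^{-(\Lambda+1)M}$, by taking $C_1$ large. For $\|W\|$, this is (F2).

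For the determinant, $\mathbb E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$ for all $j\ge1$. By (F1),

$$\mathbb E\det(W/M)^{-1/4}\le C^N\prod_{j=k}^n(M/j)^{1/4}\le C^N(M^N/N!)^{1/4}\le C^Ne^{M/4}.$$

Markov's inequality gives the claim.

Finally, let $\beta>1$. We have $\|W^{-1}\|\le2\max_xx^\top W^{-1}x$, where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^N$ points. Each $1/(x^\top W^{-1}x)$ is $\chi_k^2$, and $\mathbb P(\chi_k^2\le tk)\le(et)^{k/2}$. Thus

$$\mathbb P(\|W^{-1}\|>C_1/M)\le9^N\Big(\frac{2eM}{C_1k}\Big)^{k/2}.$$

This is small enough for large $C_1$, because $k/M\to\beta-1>0$. ∎

## Appendix B: Proof of Lemma 9

Let $q=N(N+1)/2$. Volume on symmetric matrices means Lebesgue measure on the $q$ upper-triangular entries.

*Part (a).* Put $\tau=\theta/3$ and

$$\mathcal B(V)=\{X=X^\top:(1-\tau)V\preceq X\preceq(1+\tau)V\}.$$

Let $\omega$ be the volume of the unit ball of the operator norm. The map $X\mapsto V^{1/2}XV^{1/2}$ has Jacobian $(\det V)^{(N+1)/2}$. For regular $V$, therefore,

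$$\operatorname{vol}\mathcal B(V)\ge(\tau M)^qe^{-C_1M(N+1)/2}\,\omega.$$

All these sets lie in the operator-norm ball of radius $2C_1M$. So a family of regular matrices with disjoint sets $\mathcal B(V)$ has at most $(6C_1e^{C_1M/N}/\theta)^q$ members.

Take a maximal such family. For each regular $W$, the set $\mathcal B(W)$ meets $\mathcal B(V)$ for some member $V$. Then

$$\frac{1-\tau}{1+\tau}W\preceq V\preceq\frac{1+\tau}{1-\tau}W,$$

which proves the claim with $C_2=6C_1e^{2C_1/\alpha}$.

*Part (b).* The density of $\mu$ is

$$\frac{(\det W)^{(n-N-1)/2}e^{-\operatorname{tr}W/2}}{2^{nN/2}\,\pi^{N(N-1)/4}\prod_{j=k}^n\Gamma(j/2)}.$$

For tame $W$, we have $M^{-4N}\le\det W\le(C_0M)^N$. So the numerator is at most $(C_0M)^{N(n-N)/2}M^{2N}$. Restricting Euler's integral to $[M,M+1]$ gives $\Gamma(t)\ge M^te^{-2M}$ for all $t>0$ and large $M$. Also $\sum_{j=k}^nj/2\ge nN/2-N^2/4$. Hence the density is at most $e^{CM^2}M^{-N^2/4}$ on tame matrices.

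A Frobenius ball of squared radius $\rho M^3$ has volume at most

$$(2\pi e\rho M^3/q)^{q/2}\le(C\rho M)^{N(N+1)/4}.$$

Multiplying the two bounds proves the claim. ∎

## Appendix C: Proof of Corollary 5

*Part (a).* In Scheme I, $L=kI+FO^\top$, where $F=\sqrt k\hat Z-kO$ has at most $K$ columns and norm $O(M)$. Round the entries of $F$ and $O$ to multiples of $M^{-3}$. This changes $L$ by $o(1)$ in operator norm, which does not affect the analysis following (13).

The columns of $A$ have equal norms, so the left side of (14) is

$$k(a_j^\top u-a_i^\top u)+(O^\top a_j-O^\top a_i)^\top\big(F^\top u-\tfrac12F^\top a_i-\tfrac12F^\top a_j\big).$$

The arrays $A^\top u$, $A^\top O$ and $A^\top F$ take at most $2K+1$ fast Hadamard transforms. The vector $F^\top u$ takes $O(KM)$ operations. Each of the $M-1$ comparisons in the scan then takes $O(K)$ operations. For a fixed target exponent, $K$ is constant, so the total is $O(M\log M)$.

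*Part (b).* A program of length $g\le M^2$ is specified by $O(g\log M)$ bits. Choosing a program of length $o(M^2/\log M)$ from $S$ is therefore a scheme with $B=o(M^2)$. Its exponent is at most $E_{\rm c}$ by Theorem 3(b), and at most $E_{\rm ML}$ by Theorem 2. ∎
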